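# THE LEAST FAVORABLE PRIOR FOR A BOUNDED NORMAL MEAN CAN BRANCH ONLY AT THE ORIGIN

Claude

*Autonomous unpublished manuscript*

Let $X$ be $N_p(\theta,I)$ with $\|\theta\|\le m$, and let the loss be quadratic. Write $N(m)$ for the number of points in which the support of the least favorable prior meets a line through the origin. For every $p$ we show that $N$ is a step function with isolated unit jumps, and that it takes every value $2,3,\dots$. Between jumps the prior is analytic in $m$. At a jump an atom appears at the origin, or the atom at the origin opens into a sphere, or one of these steps is reversed. We do not prove that reversals never occur. We also show that, given the first order conditions, minimaxity is decided by one inequality at the origin. These results follow from an oscillation theorem for the risk functions of Bayes estimates.

*Key words and phrases.* Minimax, bounded normal mean, least favorable prior, variation diminishing, heat equation.

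## 1. Introduction

Suppose that a normal mean, to be estimated with quadratic loss, is known to lie in $[-m,m]$ or in a ball of radius $m$. The minimax estimate is Bayes for a unique least favorable prior, which sits on finitely many points (Ghosh, 1964) or spheres. Bickel (1981) and Levit (1980) determined the minimax risk to second order as $m\to\infty$. Bickel showed that the rescaled prior tends to the density $\cos^2(\pi s/2)$, or to its Bessel analogue. He left open how the points and masses themselves depend on $m$.

Exact answers have been confined to the first stages. Casella and Strawderman (1981) treated two and three points. Berry (1990) and Marchand and Perron (2002) treated a single sphere. For large $m$ there are bounds on the number of points; see Barletta and Dytso (2026b). Computations (Kempthorne, 1987; Gourdin, Jaumard and MacGibbon, 1994) suggest a regular pattern: an atom appears at the origin, splits in two, and is followed by another. As far as we know, it had not been excluded that for larger $m$ atoms appear, vanish or split elsewhere.

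In Section 2 we exclude this for every $m$. We also show that a solution of the first order equations needs to be checked only at $\theta=0$. In Section 3 we prove the same results for balls in every dimension. One part of the observed pattern remains unproved, namely that the number of points never decreases.

The corresponding question for the capacity of the amplitude constrained Gaussian channel was raised by Sharma and Shamai (2010). It is treated by Barletta and Dytso (2026a), by Liu, Xu and Xu (2026), and in arXiv:2612.08808, where monotonicity is also obtained. Counting zeros of the optimality function is the standard device there (Dytso et al., 2020), and we use it too. For capacity, that function is a Gaussian average of $-\log f$, where $f$ is the marginal density. The level sets of $-\log f$ are those of $f$, so linear total positivity gives the count. For quadratic loss one must instead count the crossings of the nonlinear expression $2f''/f-(f'/f)^2$.

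Our main step is a sharp count for this expression. The expression is constant on Bickel's $\cos^2$ densities. We run these densities *backward* under the heat equation, and at each point and time we select the one that is tangent to $f$, up to a constant factor. Its phase satisfies a maximum principle, so it cannot acquire new oscillations. The last fact goes back to Sturm, and we use it in the form due to Matano (1982). Comparison with a family of exact solutions is a known method for parabolic equations; see Galaktionov (2004).

## 2. The univariate case

Let $X$ be $N(\theta,1)$. For a prior $G$ with bounded support, let $R(\theta)$, $\theta\in\mathbb R$, be the risk function of its Bayes estimate, and let $r(G)$ be its Bayes risk. Let $\rho(m)$ be the minimax risk on $[-m,m]$.

We use the following standard facts; see Bickel (1981). The least favorable prior $G_m$ is unique and symmetric, and it has a finite number $N(m)$ of atoms. A prior $G$ on $[-m,m]$ equals $G_m$ if and only if $R\le r(G)$ on that interval. In that case $R=\rho(m)$ on the support.

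**THEOREM 2.1.** *If $G$ has $N$ atoms and no other mass, and $c<1$, then $R-c$ has at most $2N$ real zeros, counted with multiplicity.*

Call a symmetric, finitely supported prior *balanced* if its extreme support points are $\pm m$, if $R=r(G)$ on its support, and if $R'=0$ at its support points in $(-m,m)$. These are the first order equations for the masses and locations.

**THEOREM 2.2.** *Let $m>0$.*

(a) *The prior $G_m$ is balanced. Its risk satisfies $R'(m)>0$, and $R''<0$ at every support point with $0<|\theta|<m$. Moreover $R<\rho(m)$ at all other points with $0<|\theta|<m$, and $R>\rho(m)$ for $|\theta|>m$.*

(b) *A balanced prior $G$ is least favorable if and only if*

$$
R(0)\le r(G)\ \text{ when } G\{0\}=0,\qquad R''(0)\le0\ \text{ when } G\{0\}>0. \tag{2.1}
$$

**THEOREM 2.3.** *The discontinuities of $N$ form a sequence $0<m_1<m_2<\cdots$ tending to infinity. Between them the support points and masses of $G_m$ are real analytic in $m$. Every integer $\ge2$ is the value of $N$ on some interval.*

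*At $m_j$ equality holds in (2.1). For $m$ near $m_j$, the nonzero atoms of $G_{m_j}$ persist and move continuously, and $N(m)$ is $N(m_j)$ or $N(m_j)+1$. The larger value arises in only one way.*

(i) *If $N(m_j)$ is even, $G_m$ has an additional atom at $0$, whose mass tends to $0$ as $m\to m_j$.*

(ii) *If $N(m_j)$ is odd, the atom at $0$ is replaced by a pair $\pm a$, with $a\to0$ as $m\to m_j$.*

**PRELIMINARIES.** The notation is chosen to serve in Section 3 as well. Put $\Delta=\partial_x^2+(p-1)x^{-1}\partial_x$, with $p=1$ for now. If $f$ is the marginal density of $X$, the identities of Stein and Brown, as given in Bickel (1981), are

$$
R(\theta)=p+E_\theta S(X),\quad S=\frac{2\Delta f}{f}-\Big(\frac{f'}{f}\Big)^2,\qquad r(G)=p-\int_{\mathbb R^p}\frac{(f')^2}{f}<p. \tag{2.2}
$$

The Bayes estimate is bounded. Hence $S$ grows quadratically, $R$ is entire, and $R\to\infty$ at infinity.

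Write $\operatorname{sc}(\psi)$ for the number of sign changes of $\psi$. We need two rules of signs (Pólya and Szegő, 1976, Part V). Both count zeros with multiplicity.

(L) If $\psi\not\equiv0$ is continuous, then $\int e^{ux}\psi(x)\,dx$ has at most $\operatorname{sc}(\psi)$ zeros in its open interval of absolute convergence.

(D) A nonzero real entire power series has no more positive zeros than its coefficients have sign changes.

The first lemma is Matano's principle. We include a proof because our coefficients may be singular at the ends of the interval.

**LEMMA 2.1.** *Let $J$ be an open interval with closure $\bar J$ in $[-\infty,\infty]$. Let $\beta:\bar J\times[t_0,t_1]\to[-\infty,\infty]$ be continuous, and constant on each of the two lateral sides. Suppose that on $J\times[t_0,t_1]$ it is finite and smooth and satisfies $\beta_t=\frac12\beta''+b\beta'$ for some finite function $b$. Then $\operatorname{sc}\beta'(\cdot,t_1)\le\operatorname{sc}\beta'(\cdot,t_0)$.*

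**PROOF.** Let $\Gamma$ be the arc formed by the left side, the bottom and the right side of the rectangle. Every component of a set $\{\beta>c\}$ meets $\Gamma$. Otherwise, for small $\epsilon>0$, the maximum of $\beta-\epsilon t$ over its closure would be attained in the component. There $\beta'=0$, $\beta''\le0$ and $\beta_t\ge\epsilon$, contrary to the equation. The same holds for $\{\beta<c\}$.

Suppose $\beta'(\cdot,t_1)$ has at least $n\ge1$ sign changes. Choose $x_0<\dots<x_{n+1}$ along which $\beta(\cdot,t_1)$ alternately rises and falls. Join each high point to $\Gamma$ by a path on which $\beta>\beta(x_i,t_1)-\epsilon$. Join each low point to $\Gamma$ by a path on which $\beta<\beta(x_i,t_1)+\epsilon$.

For small $\epsilon$ neighboring paths are disjoint, so the endpoints lie on $\Gamma$ in the same order. Thus $\beta$ alternately rises and falls along $n+2$ points of $\Gamma$. Since $\beta$ is constant on the sides, these points can be taken on the bottom. $\square$

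Now let $f(x,t)>0$ solve $f_t=\frac12\Delta f$, and put $P=f'/f$. Let $g=g_\beta(x,t)$ be a smooth family of solutions of the same equation. Put $\Pi=g'/g$, and suppose $\Pi_\beta>0$ wherever $g>0$. A *phase* of $f$ is a continuous function $\beta(x,t)$ for which $g>0$ and $\Pi=P$. It is smooth by the implicit function theorem. Define

$$
y=\frac{\Delta f}{f}-\frac{\Delta g}{g}.
$$

Here and below, derivatives of $g$ are taken with $\beta$ fixed and are then evaluated at $\beta(x,t)$.

**LEMMA 2.2.** *There are continuous functions $b,b_1$ such that*

$$
y=\Pi_\beta\,\beta',\qquad \beta_t=\tfrac12\beta''+b\beta', \tag{2.3}
$$

$$
y'=\frac{(\Delta f)'}{f}-\frac{(\Delta g)'}{g}+b_1y. \tag{2.4}
$$

**PROOF.** We have $\Delta f/f=P'+P^2+(p-1)P/x$ and $P_t=\frac12(\Delta f/f)'$. The same relations connect $q=\Delta g/g$ with $\Pi$ at fixed $\beta$. Since $P'=\Pi_x+\Pi_\beta\beta'$, subtraction gives $y=\Pi_\beta\beta'$. Next,

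$$
\Pi_\beta\beta_t=P_t-\Pi_t=\tfrac12(y'+q_\beta\beta'),
$$

which gives the rest of (2.3). Differentiating the definition of $y$ gives (2.4) with $b_1=-P-q_\beta/\Pi_\beta$. $\square$

**PROOF OF THEOREM 2.1.** Write $c=1-k^2$ with $k>0$. For $0<t\le1$, let $f(\cdot,t)$ be the density of $G*N(0,t)$. Take

$$
g_\beta(x,t)=1-B\cos(kx-\beta),\qquad B=e^{k^2(1-t)/2}\ge1.
$$

These functions solve the heat equation. At $t=1$ they are multiples of translates of $\cos^2(kx/2)$. Where $g>0$,

$$
\Pi_\beta=kB\{B-\cos(kx-\beta)\}/g^2>0.
$$

As $\beta$ runs through the interval on which $0<kx-\beta<2\pi$ and $g>0$, the value of $\Pi$ runs through $\mathbb R$. Hence $f$ has a phase with $|\beta-kx|<2\pi$. At $t=1$ we have $2g''/g-\Pi^2=-k^2$, and so

$$
2y(\cdot,1)=S+k^2. \tag{2.5}
$$

We count the zeros of $y$ for small $t$. For $t\le\frac12$ the vector $(g,g')$ is bounded away from $0$. Therefore

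$$
|\Delta g/g|+|(\Delta g)'/g|\le C(1+|P|). \tag{2.6}
$$

Let $d$ be the distance from $x$ to the support of $G$. In terms of the posterior at noise variance $t$,

$$
\frac{\Delta f}{f}=\frac{E(\|\theta-x\|^2\mid x)}{t^2}-\frac pt\ \ge\ \max\Big(P^2,\frac{d^2}{t^2}\Big)-\frac pt. \tag{2.7}
$$

By (2.6) and (2.7), $y\le0$ implies $P=O(t^{-1/2})$, and then $d=O(t^{1/2})$.

Put $x=a+\xi t^{1/2}$, where $a$ is an atom. Uniformly for bounded $\xi$, as $t\to0$,

$$
t\,\Delta f/f\to\xi^2-1,\qquad t^{3/2}(\Delta f)'/f\to3\xi-\xi^3. \tag{2.8}
$$

So every zero of $y$ near $a$ has $\xi=\pm1+o(1)$. By (2.4) and (2.6), $y'$ has the sign of $\xi$ at such a zero. Thus there is at most one zero on each side of each atom, and $\operatorname{sc}y(\cdot,t)\le2N$ for small $t$.

Since $\beta\to\pm\infty$ uniformly as $x\to\pm\infty$, Lemma 2.1 applies. With (2.3) and (2.5) it gives $\operatorname{sc}(S+k^2)\le2N$. Finally,

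$$
R(\theta)-c=e^{-\theta^2/2}\int e^{\theta x}\{S(x)+k^2\}\phi(x)\,dx,
$$

where $\phi$ is the standard normal density. Rule (L) completes the proof. $\square$

**PROOF OF THEOREM 2.2.** Let a symmetric prior charge the pairs $\pm a_i$, where $0<a_1<\dots<a_n$. Put $e=1$ if it charges $0$, and $e=0$ otherwise. Then $N=2n+e$. The function

$$
F(u)=R(\sqrt u)-r(G)
$$

is entire and tends to $+\infty$ with $u$. By Theorem 2.1 and (2.2), it has at most $2n+e$ zeros in $[0,\infty)$.

(a) For $G_m$ we have $F\le0$ on $[0,m^2]$. So zeros in $(0,m^2)$ have even order, and the total order of the zeros in $[m^2,\infty)$ is odd.

If $\pm m$ were not charged, there would be at least $2n+e+1$ zeros. Hence $a_n=m$, and the support accounts for $2n+e-1$ zeros. Any further positive zero, or any higher order at a positive zero, would raise the count by at least two. This proves (a). It also shows that the order of $F$ at $0$ is $e$ or $e+1$, the latter exactly when equality holds in (2.1).

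(b) For a balanced prior,

$$
F(u)=u^e(u-m^2)\prod_{i<n}(u-a_i^2)^2\,F_1(u).
$$

Here $F_1$ has at most one zero in $[0,\infty)$, counted with multiplicity, and it is positive for large $u$. Therefore $F\le0$ on $[0,m^2]$ if and only if $F_1(0)\ge0$. This is (2.1). $\square$

**PROOF OF THEOREM 2.3.** Fix $m_0>0$, and use the preceding notation for $G_{m_0}$. The Bayes risk is weakly continuous on priors with a common bounded support. By rescaling, compactness and uniqueness, $G_m\to G_{m_0}$ as $m\to m_0$. By (2.2), the corresponding functions $F$ converge locally uniformly in the complex plane.

Apply Hurwitz's theorem, recalling that each interior pair uses a double zero. For $m$ near $m_0$, the prior $G_m$ has exactly one pair near each $\pm a_i$, and any other mass is near $0$. If $e=0$, at most one zero is available near $0$, so that mass can only be an atom at $0$. If $e=1$, at most two zeros are available, so it is either an atom at $0$ or a single pair.

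Let $\zeta\ge0$ be the mass at $0$ when $e=0$, and the squared radius of the central component when $e=1$. Then

$$
N(m)=N(m_0)+1_{\{\zeta>0\}}. \tag{2.9}
$$

If (2.1) is strict at $m_0$, one zero fewer is available, and $\zeta=0$ for all $m$ near $m_0$. This proves the second paragraph of the theorem.

Let $\eta$ list the free masses and the squared inner radii. Include $\zeta$ in $\eta$ when equality holds in (2.1). The Bayes risk extends analytically in $(\eta,m)$ to a neighborhood of the point $(\eta_0,m_0)$ representing $G_{m_0}$. Indeed, for nearby complex parameters $f$ has no real zeros: on bounded sets this follows by continuity, and far out the outermost component dominates. The integral in (2.2) therefore converges uniformly.

The point $\eta_0$ is critical. Along a straight line through it, with $m=m_0$ fixed, the second derivative of the Bayes risk is

$$
-2\int f\,\{(\dot f/f)'\}^2+\sum_i w_iF''(u_i)\,\dot u_i^2. \tag{2.10}
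$$

The sum is over the movable squared radii $u_i$, with masses $w_i$. Each $F''(u_i)$ is negative by the proof of Theorem 2.2(a). If (2.10) vanishes, then all $\dot u_i=0$ and $\dot f/f$ is constant. Since the total mass is fixed, $\dot f=0$, and so $\dot\eta=0$. Thus the Hessian is negative definite.

The implicit function theorem now gives an analytic local maximizer $\eta^0(m)$ subject to $\zeta=0$. If $N$ is continuous at $m_0$, then by (2.9) this represents $G_m$ near $m_0$. When equality holds in (2.1), we also get an analytic unconstrained local maximizer $\eta^1(m)$, with coordinate $\zeta^1(m)$. By strict concavity, $G_m$ is given by $\eta^1(m)$ if $\zeta^1(m)>0$, and by $\eta^0(m)$ otherwise. The analytic function $\zeta^1$ is positive, negative or identically zero on each side of $m_0$. So $N$ is constant on each side, and its discontinuities cannot accumulate at $m_0$.

For small $m$, the symmetric prior on $\{\pm m\}$ has $R(0)=O(m^4)$ and $r(G)=m^2+O(m^4)$. Hence $N(m)=2$, by Theorem 2.2(b). As $m\to\infty$ the rescaled priors converge to a continuous distribution (Bickel, 1981, Theorem 2.1), so $N(m)\to\infty$. By (2.9), the values of $N$ on adjacent intervals differ by at most one. The remaining claims follow. $\square$

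## 3. The multivariate case

Let $X$ be $N_p(\theta,I)$ with $p\ge2$ and $\|\theta\|\le m$. The least favorable prior is unique and spherically symmetric, and it is carried by finitely many spheres, one of which may be the origin.

For any spherically symmetric prior of this form, let $n$ be the number of spheres of positive radius. Put $e=1$ if the origin is charged, and $e=0$ otherwise. A line through the origin meets the support in $N=2n+e$ points. Regard $R$ as an even function on that line.

**THEOREM 3.1.** *For such a prior and any $c<p$, the function $R-c$ has at most $2N$ zeros on the line, counted with multiplicity. Theorems 2.2 and 2.3 hold for the ball, with spherical symmetry in place of symmetry and spheres of radius $a$ in place of pairs $\pm a$.*

**NOTES.**

1) The bound $2N$ is attained for $0<c<p$ when the radii are far apart. The risk is then small on the support and large midway between its components.

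2) For $N=2$, condition (2.1) is the known criterion for the uniform prior on the boundary to be least favorable. The theorem extends this criterion to any number of spheres.

The comparison family now consists of the squares of the radial solutions of $\Delta\chi=-k^2\chi/4$. The solution which is regular at $0$ gives Bickel's limiting prior. We need the singular solutions as well, and we must continue their squares backward in time.

Write $r=\|x\|$, $\nu=p/2-1$, $\tau=1-t\in[0,1]$ and $D=r\partial_r$. Bessel functions are denoted as in Watson (1944). Define

$$
A=\int_0^\infty h(s)\,ds,\qquad Z=\int_{-ik}^{\infty-ik}h(s)\,ds,\qquad h(s)=(k^2+s^2)^{\nu-1/2}e^{-\tau s^2/2}\Big(\frac sr\Big)^\nu K_\nu(sr).
$$

Since $\Delta h=s^2h$, both integrals solve the heat equation in $t$ for $r>0$. Put

$$
z=Z/A,\qquad g_\beta=A-\operatorname{Re}(e^{-i\beta}Z). \tag{3.1}
$$

Deforming the second path through $0$ gives $Z=A-U+iW$, where $U$ and $W$ are real and

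$$
U-iW=\frac\pi2\int_0^k(k^2-s^2)^{\nu-1/2}e^{\tau s^2/2}\Big(\frac sr\Big)^\nu\{J_\nu(sr)+iY_\nu(sr)\}\,ds .
$$

We record three properties of these functions.

*Behavior at infinity.* Substitute $s=v/r$ in $A$ and $s=-ik+v/r$ in $Z$. Put $a_*=2^{\nu-1}k^{2\nu-1}\sqrt\pi\,\Gamma(\nu+\frac12)$. By dominated convergence there is a real constant $\gamma$ such that, for each $j\ge0$ and uniformly in $\tau$,

$$
r^{p-1}A^{(j)}\to a_*1_{\{j=0\}},\qquad r^{p-1}e^{-ikr}Z^{(j)}\to a_*(ik)^je^{i\gamma+\tau k^2/2}\qquad(r\to\infty). \tag{3.2}
$$

*Behavior at the origin.* The function $U$ is smooth in $(r^2,\tau)$ and is positive at $r=0$. Let $\ell=r^{2-p}$, or $\ell=\log(1/r)$ if $p=2$. The small argument formulas for $K_\nu$ and $Y_\nu$ give, as $r\to0$,

$$
A,\,W\asymp\ell,\qquad -A',\,-W'\asymp r^{1-p},\qquad \Delta A,\,\Delta W=O(\ell), \tag{3.3}
$$

$$
z\to1+i\,\omega(\tau),\qquad \omega(\tau)=\frac{\int_0^k(k^2-s^2)^{\nu-1/2}e^{\tau s^2/2}\,ds}{\int_0^\infty(k^2+s^2)^{\nu-1/2}e^{-\tau s^2/2}\,ds}. \tag{3.4}
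$$

These hold uniformly for $\tau$ bounded away from $0$. Note that $\omega$ is increasing.

*A differential equation.* Let

$$
T=(D-\tau\Delta+p-1)(\Delta+k^2)+(p-1)\Delta .
$$

Direct differentiation gives $Th=\partial_s\{s(k^2+s^2)h\}$. The boundary terms vanish, so $TA=TZ=0$.

At $\tau=0$, the equation $T(r^{-2\nu}v)=0$ reads

$$
\{D(D^2-4\nu^2)+k^2r^2(D+1)\}v=0. \tag{3.5}
$$

Its solutions are spanned by products of two Bessel functions of order $\nu$ and argument $kr/2$ (Watson, 1944, Section 5.4). Put $H=r^{-\nu}H_\nu^{(1)}(kr/2)$. By (3.2), at $\tau=0$ we have $A=c_0|H|^2$ and $Z=c_1H^2$, with $|c_1|=c_0>0$. Thus at $\tau=0$ the functions $g_\beta$ are, up to positive factors, exactly the required squares.

**LEMMA 3.1.** *For $0<\tau\le1$ there are a function $V>0$ and a monic third order linear differential operator $L$, both smooth in $(r,\tau)$, such that*

$$
(\tau r^{p-1}V\,L\psi)'=-r^{p-1}V\,T\psi \tag{3.6}
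$$

*for all smooth $\psi$. Moreover $LA=LZ=0$.*

**PROOF.** The formal adjoint of $T$ with respect to $r^{p-1}dr$ is

$$
T^*=\Delta(2\nu-E)-k^2(E+1),\qquad E=D+\tau\Delta .
$$

Let

$$
\kappa(r,x)=\tau^{-1}(rx)^{-\nu}e^{-(r^2+x^2)/2\tau}K_\nu(rx/\tau),\qquad \mathcal Kv=\int_0^\infty\kappa(r,x)v(x)x^{p-1}dx .
$$

This is the radial heat kernel with $K_\nu$ in place of $I_\nu$. Bessel's equation gives $2\kappa_\tau=\Delta_r\kappa=\Delta_x\kappa$. Scaling then gives $E_r\kappa=-(D_x+p)\kappa$.

Take $v=J_\nu^2(kx/2)$ and $V=\mathcal Kv>0$. One integration by parts gives $EV=\mathcal KDv$. Since $(2\nu-D)v=O(x^{2\nu+2})$ at $0$, two more integrations by parts produce no boundary terms. They give

$$
T^*V=\mathcal K\{\Delta(2\nu-D)v-k^2(D+1)v\}=0,
$$

by (3.5).

Lagrange's identity now yields (3.6) and defines $L$. For $\psi=A$ or $Z$, the expression $r^{p-1}V\,L\psi$ is constant. It tends to $0$ at infinity, because $V$ and its derivatives have Gaussian decay. $\square$

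The next lemma says that, for $\tau>0$, every tangent line of the spiral $r\mapsto z$ misses the closed unit disc. It replaces the inequality $B>1$ of Section 2.

**LEMMA 3.2.** *For $r>0$ and $0<\tau\le1$, we have $\operatorname{Im}(\bar zz')>|z'|>0$.*

**PROOF.** By (3.2), the functions $A$, $\operatorname{Re}Z$ and $\operatorname{Im}Z$ are linearly independent. By Lemma 3.1, their Wronskian $A^3\operatorname{Im}(\bar z'z'')$ never vanishes for $\tau>0$, and by (3.2) it is positive. The same is true at $\tau=0$, where $z$ moves around the unit circle with positive speed. Hence

$$
z'=i|z'|e^{i\alpha},
$$

where $\alpha$ is continuous on $(0,\infty)\times[0,1]$, $\alpha'>0$, and $\alpha\to\infty$ as $r\to\infty$.

The function $A$ is completely monotone in $r$, hence log-convex. So $-A'/A$ is bounded away from $0$ for $r\le1$, while $U'/U=O(r)$. It follows that

$$
|z'|\sin\alpha=(U/A)'>0
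$$

for small $r$, uniformly in $\tau\in[0,1]$. We may therefore normalize so that $0<\alpha<\pi$ there. At $\tau=0$ we have $z=e^{i\alpha}$ and $\alpha(0+,0)=0$.

Fix $\beta>0$, and put

$$
r_\beta(\tau)=\inf\{r>0:\alpha(r,\tau)\ge\beta\},\qquad \mu(\tau)=\operatorname{Re}\{e^{-i\beta}z(r_\beta(\tau),\tau)\},
$$

using (3.4) when $r_\beta=0$. The function $r_\beta$ is continuous and $r_\beta(0)>0$. Thus $\mu$ is continuous and $\mu(0)=1$.

Where $r_\beta>0$ we have $\operatorname{Re}(e^{-i\beta}z')=0$. Also $z_\tau+\frac12z''$ is a real multiple of $z'$. Hence

$$
d\mu/d\tau=-\tfrac12\operatorname{Re}(e^{-i\beta}z'')=\tfrac12|z'|\alpha'>0.
$$

On the closed set where $r_\beta=0$ we have $\beta<\pi$, and $\mu=\cos\beta+\omega(\tau)\sin\beta$ is increasing there too. Therefore $\mu(\tau)>1$ for $\tau>0$.

Given $(r,\tau)$, take $\beta=\alpha(r,\tau)$. Then $\mu(\tau)=\operatorname{Im}(\bar zz')/|z'|$. $\square$

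From (3.1), wherever $g>0$,

$$
\Pi_\beta=(A/g)^2\{\operatorname{Im}(\bar zz')-\operatorname{Im}(e^{-i\beta}z')\}>0. \tag{3.7}
$$

For $\tau>0$ the positivity is Lemma 3.2. For $\tau=0$ the expression in braces equals $|z'|g/A$.

For $\tau>0$ the lemma also shows that $|z|>1$, and that $g$ and $g'$ have no common zero. So, modulo $2\pi$, the values of $\beta$ with $g>0$ form a proper arc, and $\Pi$ maps this arc bijectively onto $\mathbb R$. Every real $P$ therefore determines one member of the family.

**LEMMA 3.3.** *Let $\tau$ range over $[\epsilon,1]$ with $\epsilon>0$, and let $g_\beta$ be determined by $\Pi=P$.*

(a) *For each $r_1>0$, inequality (2.6) holds uniformly for $r\ge r_1$ and all $P$.*

(b) *Uniformly for $P\ge-1$, we have $\beta\to0$ modulo $2\pi$ as $r\to0$, and $|\Delta g/g|\le C(1+|P|)$ for small $r$.*

**PROOF.** For $r\ge r_1$, compactness and (3.2) show that $(g,g')/A$ is bounded away from $0$. They also show that $\Delta g/A$ and $(\Delta g)'/A$ are bounded. This gives (a).

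For (b), put $\lambda=\tan(\beta/2)$ and

$$
\tilde g=(1+\lambda^2)g=U-2\lambda W+\lambda^2(2A-U).
$$

At a given small $r$, take $\lambda=v/(2W)$ with $-1\le v\le2U$. By (3.3), $\lambda=o(1)$, $|W'/W|\to\infty$, and

$$
\tilde g=U-v+o(1),\qquad \tilde g'=|W'/W|\{v+o(1)\},\qquad \Delta\tilde g=O(1).
$$

As $v$ increases from $-1$ to the first zero of $\tilde g$, the ratio $\tilde g'/\tilde g$ takes every value $P\ge-1$. If $\tilde g\ge U/2$, then $\Delta g/g$ is bounded. Otherwise $\tilde g'\ge1$, and $|\Delta g/g|\le CP$. $\square$

**PROOF OF THEOREM 3.1.** Write $c=p-k^2$, and let $f(r,t)$ be the density of $G*N_p(0,tI)$. For $0<t<1$ it has a phase $\beta$ with $0<\arg z-\beta<2\pi$, where $\arg z$ is a continuous branch. By (3.2), $\beta\to\infty$ as $r\to\infty$. Since $P=O(r)$, Lemma 3.3(b) shows that $\beta$ tends to a fixed multiple of $2\pi$ as $r\to0$. Both limits are locally uniform in $t$. By Lemmas 2.1 and 2.2, $\operatorname{sc}y(\cdot,t)$ is nonincreasing on $0<t<1$.

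*The count for small $t$.* Choose $r_1$ smaller than a quarter of every positive radius of $G$, and small enough for Lemma 3.3(b) with $\epsilon=\frac12$.

On $[r_1,\infty)$ we have (2.6) and (2.7). Near a sphere of radius $a$, put $r=a+\xi t^{1/2}$. The large argument expansion of $I_\nu$ shows that $t^{1/2}f$ converges, with its $\xi$-derivatives, to a positive multiple of $e^{-\xi^2/2}$. So (2.8) holds too. As in Section 2, $y(r_1,t)>0$ and $y$ has at most $2n$ zeros in $[r_1,\infty)$.

Suppose $e=0$. On $(0,r_1]$, (2.7) gives $\Delta f>0$, and hence $P\ge0$. Lemma 3.3(b) and (2.7) then give $y>0$ there.

Suppose $e=1$. On $(0,r_1]$, the density $f$ is a multiple of $e^{-r^2/2t}\{1+\varepsilon_t(r^2)\}$. Here $\varepsilon_t$ and each of its derivatives are exponentially small in $1/t$. Hence, up to a positive factor, $-e^{r^2/2t}Tf$ is a quadratic polynomial in $r^2$ with leading coefficient $\tau t^{-4}+t^{-3}$, plus an error of the same kind. It is strictly convex in $r^2$, so $Tf$ has at most two sign changes. At $r_1$ the highest derivatives dominate, so

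$$
-Tf>0,\qquad Lf<0,\qquad y>0 .
$$

We use Rolle's theorem in the following form: if $\psi\psi'<0$ at the right endpoint of an interval, then $\operatorname{sc}\psi\le\operatorname{sc}\psi'$. By (3.6), it gives $\operatorname{sc}(Lf)\le2$ on $(0,r_1]$. Since $Lg=0$, equation (2.4) can be written $y'=Lf/f+b_2y$ with $b_2$ continuous. After multiplication by an integrating factor, a second application gives $\operatorname{sc}y\le2$ on $(0,r_1]$. But near $r=0$ we have $y=-p/t+O(1)<0$, by Lemma 3.3(b). So $y$ has exactly one sign change there.

Thus $\operatorname{sc}y(\cdot,t)\le2n+e=N$ for small $t$, and hence for all $t<1$.

*Passage to $t=1$.* Fix $r>0$. At $\tau=0$ there is a member $g=\chi^2$ with $g(r)>0$ and $\Pi=P(r,1)$. By (3.7) and continuity in $\tau$, the phase converges to its parameter, modulo $2\pi$, as $t\to1$. For this member, $\Delta g/g=(P^2-k^2)/2$. Hence $2y(r,t)\to S(r)+k^2$. Sign changes cannot increase in a pointwise limit, so $\operatorname{sc}(S+k^2)\le N$ on $(0,\infty)$.

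*From $S$ to the risk.* With $u=\|\theta\|^2$ and positive constants $d_j$,

$$
e^{u/2}(R-c)=\sum_{j\ge0}d_jM(j)u^j,\qquad M(j)=\int_0^\infty r^{2j+p-1}\{S(r)+k^2\}e^{-r^2/2}dr .
$$

By (L), $M$ has at most $N$ zeros in $[0,\infty)$. If the series vanishes to order $l$ at $u=0$, then $M(0)=\dots=M(l-1)=0$. The remaining coefficients then change sign at most $N-l$ times. By (D), the series has at most $N$ zeros in $[0,\infty)$, which is the first assertion.

The proofs of Theorems 2.2 and 2.3 were written in terms of $u$ and this bound. They apply unchanged, with integrals taken over $\mathbb R^p$. That $N(m)\to\infty$ now follows from Theorem 3.1 of Bickel (1981). $\square$

It remains open whether $N$ is nondecreasing. By the proof of Theorem 2.3, this is a question about the sign of the single analytic function $\zeta^1$ on either side of each transition.

## REFERENCES

BARLETTA, L. and DYTSO, A. (2026a). On the evolution of the capacity-achieving input support for the amplitude-constrained AWGN channel. arXiv:2609.10039.

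BARLETTA, L. and DYTSO, A. (2026b). Fisher information and support complexity of Gaussian mixtures. arXiv:2610.21726.

BERRY, J. C. (1990). Minimax estimation of a bounded normal mean vector. *J. Multivariate Anal.* **35** 130–139.

BICKEL, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9** 1301–1309.

CASELLA, G. and STRAWDERMAN, W. E. (1981). Estimating a bounded normal mean. *Ann. Statist.* **9** 870–878.

DYTSO, A., YAGLI, S., POOR, H. V. and SHAMAI, S. (2020). The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. *IEEE Trans. Inform. Theory* **66** 2006–2022.

GALAKTIONOV, V. A. (2004). *Geometric Sturmian Theory of Nonlinear Parabolic Equations and Applications.* Chapman and Hall/CRC, Boca Raton.

GHOSH, M. N. (1964). Uniform approximation of minimax point estimates. *Ann. Math. Statist.* **35** 1031–1047.

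GOURDIN, E., JAUMARD, B. and MACGIBBON, B. (1994). Global optimization decomposition methods for bounded parameter minimax risk evaluation. *SIAM J. Sci. Comput.* **15** 16–35.

KEMPTHORNE, P. J. (1987). Numerical specification of discrete least favorable prior distributions. *SIAM J. Sci. Statist. Comput.* **8** 171–184.

LEVIT, B. YA. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* **25**.

LIU, G., XU, G. and XU, G. (2026). Support transitions of the amplitude-constrained Gaussian channel: location, splitting law, and second-order capacity behavior. arXiv:2611.41093.

MARCHAND, É. and PERRON, F. (2002). On the minimax estimator of a bounded normal mean. *Statist. Probab. Lett.* **58** 327–333.

MATANO, H. (1982). Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* **29** 401–441.

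PÓLYA, G. and SZEGŐ, G. (1976). *Problems and Theorems in Analysis* II. Springer, New York.

SHARMA, N. and SHAMAI, S. (2010). Transition points in the capacity-achieving distribution for the peak-power limited AWGN and free-space optical intensity channels. *Probl. Inf. Transm.* **46** 283–299.

*Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel* (2026). arXiv:2612.08808.

WATSON, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, Cambridge.
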